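\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\qedbox}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Unrestricted Nash Equilibria in Multi-objective Control of Quasi-linear Parabolic Equations: Critical Growth in the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stackelberg--Nash null controllability of quasi-linear parabolic equations in any dimension $n$, with principal coefficients depending on the state and its gradient. The known equilibrium for this problem is a Nash equilibrium within a small ball of a H\"older space, although the followers pay only an $L^2$ cost. We ask whether the ball can be removed. Suppose that the flux is dominated by the dissipation, and that the lower order term grows at most like $|y|+|\nabla y|^q$, with $1\le q\le2$. Suppose also that the leader's region meets the observation region and that the data are small, with targets decaying at the final time. If $q\le1+2/n$, the leader can steer the state to zero while no follower gains from any $L^2$ deviation that has a bounded weak solution. The flux need not be monotone and the cost weights need not be large. The exponent is sharp. For each $q\in(1+2/n,2]$ there are a semilinear equation and arbitrarily small data for which no leader control admits an equilibrium with a regular state, provided that both followers can act in the same unobserved component. If the whole domain is observed and the principal coefficients are bounded, the threshold becomes $\max\{1+2/n,4/3\}$; there the case $q=4/3$, $n\ge7$ is left open.
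\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, Stackelberg--Nash strategy, null controllability, critical exponent, viscous Hamilton--Jacobi equation

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59, 91A65

\section{Introduction and main results}

Fix $T>0$ and a smooth bounded domain $\Omega\subset\mathbb R^n$, and write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. For $j=0,1,2$, let $\omega_j\subseteq\Omega$ be open, and let $\xi_j\in C_0^\infty(\omega_j)$ take values in $[0,1]$ and equal $1$ on a nonempty open set $\tilde\omega_j$. We are concerned with the system
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y)=\xi_0u+\xi_1v_1+\xi_2v_2&\mbox{in }Q,\\[1mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(\cdot,0)=y_0&\mbox{in }\Omega,
\end{array}\right.
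\end{equation}
in which a leader chooses $u$ and two followers choose $v_1$ and $v_2$. The functions $a^{ij}=a^{ji}$ and $f$ of $(s,\zeta)\in\mathbb R\times\mathbb R^n$ are of class $C^3$, $f(0,0)=0$, and $(a^{ij})\ge\rho_0I$ for a constant $\rho_0>0$. We denote by $\A(s,\zeta)$ the vector with components $\sum_ia^{ij}(s,\zeta)\zeta_i$.

When $y$ is a temperature, $-\A(y,\nabla y)$ is the heat flux and $\A(y,\nabla y)\cdot\nabla y$ is the dissipation. The flux need not be monotone in $\zeta$. For instance, the Perona--Malik type conductivity $\rho_0+(1+|\zeta|^2)^{-1}$ gives a forward-backward equation if $\rho_0<1/8$. Sources that are superlinear in the gradient occur in viscous Hamilton--Jacobi equations and in models of growing interfaces.

Throughout, $r>n+2$ is fixed and $\cW=W^{2,1}_r(Q)$. This space embeds in $C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$ for $0<\alpha<1-(n+2)/r$; see \cite{La}. We write $\|\cdot\|$ for the norm of $L^2(Q)$, and $C,c$ for positive constants that may change from line to line. We always take $y_0\in W^{2,r}(\Omega)\cap W_0^{1,r}(\Omega)$. The cost of the $k$-th follower is
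\begin{equation}\label{cost}
J_k(v_k,y)=\frac{\mu_k}2\int_0^T\!\!\int_{\omega_k}v_k^2\,dxdt+\frac{\nu_k}2\int_Q\xi_*|y-y_{k,d}|^2dxdt,\qquad k=1,2,
\end{equation}
where $\mu_k,\nu_k>0$ and $y_{k,d}\in L^r(Q)$. The observation weight $\xi_*$ is either a nonnegative function in $C_0^\infty(\Omega)$ equal to $1$ on a nonempty open set $\omega'$, or $\xi_*\equiv1$, in which case $\omega'=\Omega$.

Dong, Liu and Zhang \cite{DLZ} studied this game in arbitrary dimension. They assumed that $\tilde\omega_0\cap\omega'\ne\emptyset$, that $\mu_1,\mu_2$ are large, and that the data are small, with targets decaying at $t=T$. They obtained a leader control for which $y(\cdot,T)=0$ and the followers are in Nash equilibrium. The competing controls in their definition range over a small ball of $C^{\alpha,\frac\alpha2}(\overline Q)$.

That ball makes (\ref{state}) well posed, but nothing in (\ref{cost}) keeps a follower inside it: a tall and narrow pulse leaves the ball at almost no cost. This suggests the question studied here. {\it Is there still an equilibrium when the ball is removed?} Since (\ref{state}) may be ill posed for large controls, we work with triples of controls and states.

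\begin{definition}\label{def}
Let $u\in L^2(Q)$ be given. A triple $(v_1,v_2,y)$ is admissible if $v_k\in L^2(\omega_k\times(0,T))$ (extended by zero), and
$$y\in L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))\cap C([0,T];L^2(\Omega))$$
is a weak solution of $(\ref{state})$ with $\A(y,\nabla y)$ and $f(y,\nabla y)$ in $L^2(Q)$. It is regular if, in addition, $y\in\cW$.

An unrestricted Nash equilibrium is a regular triple $(\bar v_1,\bar v_2,\bar y)$ such that $J_1(\bar v_1,\bar y)\le J_1(v_1,y)$ for every admissible $(v_1,\bar v_2,y)$, and $J_2(\bar v_2,\bar y)\le J_2(v_2,y)$ for every admissible $(\bar v_1,v_2,y)$.
\end{definition}

All classical solutions, of any size, give regular triples. If a deviation has several weak solutions, the follower may use the most favorable one.

Stackelberg--Nash exact controllability of parabolic equations goes back to Araruna, Fern\'andez-Cara and Santos \cite{AFS}. One-dimensional problems with gradient terms or nonlinear diffusion are treated in \cite{DKDZ,NL} and, recently, in \cite{Loli}. For gradient-dependent diffusion with a single control, see \cite{FLTM,KLZ}. In the hierarchic problems, the usual passage from a critical point of the costs (a Nash quasi-equilibrium) to an equilibrium goes through the positivity of a second derivative. This uses large $\mu_k$, together with bounded derivatives of the nonlinearity or small controls. For one player and nonlinearities in the state alone, global optimality was derived from a bound on the adjoint state in \cite{ADH}, and unconstrained problems with $L^2$ cost were solved in \cite{CW}. To our knowledge, the question above has not been considered for (\ref{state}).

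The answer depends on the growth of $f$ in the gradient. We assume that, for some $\Lambda>0$ and $q\in[1,2]$,
\begin{equation}\label{growth}
|\A(s,\zeta)|\le\Lambda\big(1+\A(s,\zeta)\cdot\zeta\big),\qquad|f(s,\zeta)|\le\Lambda\big(1+|s|+|\zeta|^q\big)\qquad\mbox{in }\mathbb R^{1+n}.
\end{equation}
The first inequality holds whenever the $a^{ij}$ are bounded. It also holds for $a^{ij}=a(\zeta)\delta^{ij}$, whatever the growth of $a$.

\begin{theorem}\label{th1}
Assume $\tilde\omega_0\cap\omega'\ne\emptyset$, $(\ref{growth})$, and one of the following conditions:

{\rm(a)} $q\le1+2/n$;

{\rm(b)} $q<4/3$, $\xi_*\equiv1$, and the $a^{ij}$ are bounded.

\noindent Then for any $\mu_k,\nu_k>0$ there are $\kappa_0,\delta_0>0$ with the following property. If
\begin{equation}\label{small}
\delta:=|y_0|_{W^{2,r}(\Omega)}+\sum_{k=1}^2\big|e^{\kappa_0/(T-t)}y_{k,d}\big|_{L^r(Q)}\le\delta_0,
\end{equation}
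then some leader control $\bar u\in\cW$ admits an unrestricted Nash equilibrium $(\bar v_1,\bar v_2,\bar y)\in\cW^3$ with $\bar y(\cdot,T)=0$. Moreover, every admissible triple in which only the $k$-th follower deviates satisfies
\begin{equation}\label{quad}
J_k(v_k,y)\ge J_k(\bar v_k,\bar y)+\frac{\mu_k}4\|v_k-\bar v_k\|^2.
\end{equation}
\end{theorem}

Above these exponents, a follower can obtain a fixed gain with an arbitrarily small effort, already in the semilinear case. Suppose that
\begin{equation}\label{super}
n\ge3,\qquad1+2/n<q\le2,\qquad a^{ij}=\delta^{ij},
\end{equation}
and that $H=-f$ satisfies, for some $-\infty\le s_0<s_1<\infty$,
\begin{equation}\label{H}
|H|\le\Lambda(1+|\zeta|^q),\qquad H\ge0\ \mbox{ for }s>s_0,\qquad H\ge\Lambda^{-1}|\zeta|^q-\Lambda\ \mbox{ for }s\ge s_1.
\end{equation}

\begin{theorem}\label{th2}
Assume $(\ref{super})$ and $(\ref{H})$. Let $u\in L^2(Q)$, let $(\bar v_1,\bar v_2,\bar y)$ be a regular triple, and let $p_1$ be its adjoint state, defined by $(\ref{adj})$. Suppose that at some $P_0=(x_0,t_0)\in Q$,
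$$\xi_1(x_0)>0,\qquad\bar y(P_0)>s_0,\qquad p_1(P_0)>0,$$
and that either $x_0\notin\supp\xi_*$ or $q>4/3$. Then there are $c_0>0$ and regular triples $(\bar v_1+w_j,\bar v_2,y_j)$, with $w_j\in C_0^\infty(\omega_1\times(0,T))$, such that
$$\|w_j\|\to0\qquad\mbox{and}\qquad J_1(\bar v_1+w_j,y_j)\le J_1(\bar v_1,\bar y)-c_0.$$
The same statement holds for the second follower.
\end{theorem}

The viscous Hamilton--Jacobi nonlinearity $H=(1+|\zeta|^2)^{q/2}-1$ satisfies (\ref{H}) with $s_0=-\infty$. A quasi-equilibrium has $\bar v_k=\xi_kp_k/\mu_k$. Hence, under (\ref{super}), it is not an equilibrium, even locally in $L^2$, as soon as a follower's control is positive at an unobserved point. For an odd nonlinearity, the leader may be unable to prevent such deviations.

\begin{theorem}\label{th3}
Assume $(\ref{super})$, and let
$$f(s,\zeta)=-g(s)\big[(1+|\zeta|^2)^{q/2}-1\big],$$
where $g$ is smooth, odd and nondecreasing, $g=0$ on $[-1,1]$ and $g=1$ on $[2,\infty)$. Let $|y_0|<1$ in $\overline\Omega$, and assume one of the following conditions:

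{\rm(a)} the sets $\{\xi_1>0\}$ and $\{\xi_2>0\}$ meet the same connected component of $\Omega\setminus\supp\xi_*$, and $\xi_*(y_{1,d}-y_{2,d})$ is nonnegative and not a.e. zero;

{\rm(b)} $q>4/3$, $y_{1,d}=0$, and $\xi_1\xi_*y_0\not\equiv0$.

\noindent Then, whatever $\mu_k,\nu_k>0$ are, no leader control $u\in L^2(Q)$ admits an unrestricted Nash equilibrium.
\end{theorem}

This $f$ satisfies (\ref{growth}), and in both cases the data can be smooth, compactly supported and arbitrarily small. Thus, in the geometry of Theorem \ref{th3}(a), the condition $q\le1+2/n$ in Theorem \ref{th1} is optimal. For $\xi_*\equiv1$ and bounded $a^{ij}$, the threshold is $\max\{1+2/n,4/3\}$, which is strictly larger when $n\ge7$. The equation in Theorem \ref{th3} is the heat equation as long as $|y|\le1$, so the obstruction is invisible from inside a small H\"older ball.

We do not settle the case $\xi_*\equiv1$, $q=4/3$, $n\ge7$, and we do not treat $q>2$. Theorem \ref{th3} concerns equilibria with states in $\cW$, as in Definition \ref{def}. For Theorem \ref{th1} we prove only a local uniqueness statement (Remark \ref{uniq}).

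The two exponents can be guessed by scaling. Put $\beta=(2-q)/(q-1)$. Diffusion and the source $|\nabla y|^q$ balance on a peak of width $\sigma$, duration $\sigma^2$ and height $\sigma^{-\beta}$. Creating such a peak costs $\sigma^{n-2-2\beta}$, which is small exactly when $q>1+2/n$. The peak produces an amount $\sigma^{n-\beta}$ of heat. If it is observed, it also costs $\sigma^{n+2-2\beta}$, which is negligible against the heat produced exactly when $q>4/3$.

Scaling alone gives no profitable deviation, since a small peak costs more than it produces. The follower has to create a very small peak, let it spread by itself over many scales, and have it die out before it leaves a given neighborhood. We select the amplitude by the intermediate value theorem. The main step is then a pointwise bound that is uniform in the initial scale (Lemma \ref{point}).

Several tools are borrowed. The exponent $1+2/n$ is known as the one at which $L^2$ sources are critical for viscous Hamilton--Jacobi equations \cite{CG,Ma}, and the power and exponential test functions of Section 4 are standard in that theory. The truncation argument there follows the method of \cite{BG}. Growth of mass and non-uniqueness for such equations were studied in \cite{LS,BSW}. The choice of a maximum point in Lemma \ref{point} is in the spirit of the doubling method of \cite{PQS}. Section 3 follows \cite{FI,dT,DLZ}; we give the proof because we need it for all $\mu_k>0$.

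Section 2 contains an exact expansion of the costs. Section 3 deals with the controllability of the optimality system. Deviations are estimated in Section 4 under the assumptions of Theorem \ref{th1}, and constructed in Section 5 under those of Theorem \ref{th2}. The three theorems are proved in Section 6.

\section{Expansion of the cost functionals}

Let $(\bar v_1,\bar v_2,\bar y)$ be a regular triple for which the Jacobian matrix $\A_\zeta(\bar y,\nabla\bar y)$ is uniformly positive definite. This is always true if $a^{ij}=\delta^{ij}$. Since $\A_\zeta(0,0)=(a^{ij}(0,0))$, it is also true when $\bar y$ and $\nabla\bar y$ are small. With all coefficients evaluated at $(\bar y,\nabla\bar y)$, set
\begin{align*}
L_{\bar y}z&=z_t-\nabla\cdot(\A_\zeta\nabla z+\A_sz)+f_\zeta\cdot\nabla z+f_sz,\\
L_{\bar y}^*p&=-p_t-\nabla\cdot(\A_\zeta^\top\nabla p+f_\zeta p)+\A_s\cdot\nabla p+f_sp.
\end{align*}
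We do not symmetrize $\A_\zeta$, because its skew part may contribute a first order term. The adjoint states are the weak solutions of
\begin{equation}\label{adj}
L_{\bar y}^*p_k=\nu_k\xi_*(y_{k,d}-\bar y)\ \mbox{ in }Q,\qquad p_k=0\ \mbox{ on }\Sigma,\qquad p_k(\cdot,T)=0.
\end{equation}
They are bounded and continuous, since the coefficients are bounded and the right side is in $L^r(Q)$; see \cite[Chapter III]{La}.

For an admissible triple $(\bar v_1+w,\bar v_2,y)$, put $z=y-\bar y$, $Z=(z,\nabla z)$ and
\begin{align*}
\bR&=\A(y,\nabla y)-\A(\bar y,\nabla\bar y)-\A_\zeta\nabla z-\A_sz,\\
R_0&=f(y,\nabla y)-f(\bar y,\nabla\bar y)-f_\zeta\cdot\nabla z-f_sz.
\end{align*}
From now on we omit $dxdt$ in integrals.

\begin{proposition}\label{expand}
With this notation,
\begin{equation}\label{id}
\begin{split}
J_1(\bar v_1+w,y)-J_1(\bar v_1,\bar y)={}&\int_Q(\mu_1\bar v_1-\xi_1p_1)w+\frac{\mu_1}2\|w\|^2+\frac{\nu_1}2\int_Q\xi_*z^2\\
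&+\int_Q(\nabla p_1\cdot\bR+p_1R_0).
\end{split}
\end{equation}
\end{proposition}

\pf Both $z$ and $p_1$ belong to $L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Also $z(\cdot,0)=0$ and $L_{\bar y}z=\xi_1w+\nabla\cdot\bR-R_0$. Duality with (\ref{adj}) gives
$$\nu_1\int_Q\xi_*(\bar y-y_{1,d})z=\int_Q(-\xi_1p_1w+\nabla p_1\cdot\bR+p_1R_0).$$
It remains to expand the two squares in (\ref{cost}).\qedbox

The linear term in (\ref{id}) vanishes for both followers when $\bar v_k=\xi_kp_k/\mu_k$. This is the quasi-equilibrium condition. It couples (\ref{adj}) with
\begin{equation}\label{opt}
\bar y_t-\nabla\cdot\A(\bar y,\nabla\bar y)+f(\bar y,\nabla\bar y)=\xi_0\bar u+\sum_{k=1}^2\frac{\xi_k^2}{\mu_k}p_k,\qquad\bar y|_\Sigma=0,\qquad\bar y(\cdot,0)=y_0.
\end{equation}

\section{Observability and null controllability of the coupled system}

No growth condition is used in this section. Its result is the following.

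\begin{proposition}\label{control}
Let $\tilde\omega_0\cap\omega'\ne\emptyset$ and $\mu_k,\nu_k>0$. There are $\kappa_0,\delta_0,C>0$ such that, under $(\ref{small})$, the system $(\ref{adj})$, $(\ref{opt})$ has a solution $(\bar u,\bar y,p_1,p_2)\in\cW^4$ of norm at most $C\delta$ with $\bar y(\cdot,T)=0$.
\end{proposition}

Let $\cL$ be the constant coefficient operator $L_{\bar y}$ for $\bar y=0$, and let $h=\sum_k\nu_k\xi_k^2/\mu_k\ge0$. Denote by $\mathcal P$ the space of pairs $(\varphi,\psi)\in W_2^{2,1}(Q)^2$ that vanish on $\Sigma$ and satisfy $\psi(\cdot,0)=0$. For such a pair write
$$F=\cL^*\varphi+\xi_*\psi,\qquad G=\cL\psi-h\varphi.$$
Put $Q_t=\Omega\times(0,t)$. The next lemma replaces the largeness of $\mu_k$. It relies on the followers having the same observation weight, a structure used for linear games in \cite{Ra}.

\begin{lemma}\label{fb}
For $(\varphi,\psi)\in\mathcal P$ and $0<t_1\le T$,
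$$\sup_{t\le t_1}\big(|\varphi(t)|_{L^2(\Omega)}+|\psi(t)|_{L^2(\Omega)}\big)\le C\big(|\varphi(t_1)|_{L^2(\Omega)}+|F|_{L^2(Q_{t_1})}+|G|_{L^2(Q_{t_1})}\big).$$
\end{lemma}

\pf Call the left side $N$ and the bracket on the right $D$. Integrating $\varphi\cL\psi-\psi\cL^*\varphi$ over $Q_{t_1}$, we get
$$\int_{Q_{t_1}}(h\varphi^2+\xi_*\psi^2)=\int_\Omega\varphi(t_1)\psi(t_1)+\int_{Q_{t_1}}(F\psi-G\varphi)\le CND.$$
As $h$ and $\xi_*$ are nonnegative and bounded, $h\varphi$ and $\xi_*\psi$ have norms at most $C(ND)^{1/2}$ in $L^2(Q_{t_1})$. The energy estimates for the two equations then give $N\le CD+C(ND)^{1/2}$.\qedbox

\begin{lemma}\label{obs}
There is $\kappa>0$ such that, with $\hat\rho(t)=e^{\kappa/(T-t)}$, every $(\varphi,\psi)\in\mathcal P$ satisfies
\begin{equation}\label{obsineq}
\int_\Omega\varphi^2(0)+\int_Q\hat\rho^{-12}(\varphi^2+\psi^2)\le C\int_Q\hat\rho^{-10}(F^2+G^2+\xi_0^2\varphi^2).
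\end{equation}
\end{lemma}

\pf Take a nonempty open set $\mathcal O\Subset\tilde\omega_0\cap\omega'$ and put $\theta=\lambda/(t(T-t))$. The Carleman estimate of \cite{FI} provides a positive $\gamma\in C^2(\overline\Omega)$ such that, for all large $\lambda$ and all $\phi\in W_2^{2,1}(Q)$ vanishing on $\Sigma$,
$$I(\phi):=\int_Qe^{-2\gamma\theta}\Big(\frac{\phi_t^2+|D^2\phi|^2}\theta+\theta|\nabla\phi|^2+\theta^3\phi^2\Big)\le C\int_Qe^{-2\gamma\theta}\big(|\cL\phi|^2+\mathbb I_{\mathcal O}\theta^3\phi^2\big),$$
and likewise with $\cL^*$. The weight has the form $\gamma=e^{2\mu\max\eta}-e^{\mu\eta}$, where $\eta$ is a fixed function, positive in $\Omega$, and $\mu$ is any large number. So we may assume that $\max\gamma\le\frac{11}{10}\min\gamma$.

Choose $0\le\chi\in C_0^\infty(\tilde\omega_0\cap\omega')$ equal to $1$ on $\mathcal O$, and set $\vartheta=\chi\theta^3e^{-2\gamma\theta}$. Since $\psi=F-\cL^*\varphi$ on $\supp\chi$, for every $\e>0$ we have
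$$\int_Q\vartheta\psi^2=\int_Q\vartheta\psi F-\int_Q\varphi\cL(\vartheta\psi)\le\e I(\psi)+C_\e\int_Qe^{-2\gamma\theta}\theta^7(F^2+\xi_0^2\varphi^2).$$
Add the Carleman estimates for $\varphi$ and $\psi$, fix $\lambda$ large enough to absorb the coupling terms, and take $\e$ small. This yields
$$I(\varphi)+I(\psi)\le C\int_Qe^{-2\gamma\theta}\theta^7(F^2+G^2+\xi_0^2\varphi^2).$$
Let $\kappa=\lambda\max\gamma/(6T)$, so that $5\kappa<\lambda\min\gamma/T$. Then $e^{-2\gamma\theta}\theta^7\le C\hat\rho^{-10}$ in $Q$, and $e^{-2\gamma\theta}\theta^3\ge c\hat\rho^{-12}$ for $t>T/4$. This bounds the part of the left side of (\ref{obsineq}) over $(T/4,T)$. In particular it bounds $|\varphi(t_1)|^2_{L^2(\Omega)}$ for some $t_1\in(T/4,T/2)$, and Lemma \ref{fb} gives the rest.\qedbox

\noindent{\bf Proof of Proposition \ref{control}. } Set $\kappa_0=6\kappa$ and
$$X=\{\phi:\ \hat\rho^3\phi\in\cW,\ \phi|_\Sigma=0\},\qquad Y=\{g:\ \hat\rho^6g\in L^r(Q)\},$$
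with their natural norms. Elements of $X$ vanish at $t=T$. In the first two steps we construct a bounded linear map which assigns to $y_0$ and $(g_0,g_1,g_2)\in Y^3$ a solution $(u,y,p_1,p_2)\in X^4$ of
\begin{equation}\label{lin}
\cL y=\xi_0u+\sum_{k=1}^2\frac{\xi_k^2}{\mu_k}p_k+g_0,\qquad\cL^*p_k=-\nu_k\xi_*y+g_k,\qquad y(\cdot,0)=y_0.
\end{equation}

{\bf Step 1.} Solve $\cL^*\pi_k=g_k$ with zero lateral and terminal values. Duhamel's formula and the monotonicity of $\hat\rho$ give $|\pi_k|_Y\le C|g_k|_Y$. The $L^r$ estimate for $\hat\rho^3\pi_k$ then gives $|\pi_k|_X\le C|g_k|_Y$. We look for $p_k=\nu_kp+\pi_k$, and put $g=g_0+\sum_k\xi_k^2\pi_k/\mu_k$.

Complete $\mathcal P$ in the Hilbert norm defined by the right side of (\ref{obsineq}). By Lemma \ref{obs}, the functional $\int_Qg\varphi+\int_\Omega y_0\varphi(0)$ is bounded on this space. Let $(\hat\varphi,\hat\psi)$ be its Riesz representative, with corresponding $\hat F,\hat G$, and define
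$$(y,p,\Phi,\Psi)=\hat\rho^{-10}(\hat F,\hat G,\hat\varphi,\hat\psi),\qquad u=-\xi_0\Phi.$$
Then $\hat\rho^4(y,p,\Phi,\Psi)$ is bounded in $L^2(Q)$ by the data. In the sense of transposition, with Dirichlet conditions,
\begin{align*}
\cL y&=hp-\xi_0^2\Phi+g,&\cL^*p&=-\xi_*y,\\
\cL\Psi&=p+h\Phi-10(\hat\rho'/\hat\rho)\Psi,&\cL^*\Phi&=y-\xi_*\Psi+10(\hat\rho'/\hat\rho)\Phi,
\end{align*}
and $y(\cdot,0)=y_0$, $\Psi(\cdot,0)=0$. The first line follows by testing the Riesz identity with $(\varphi,0)$ and $(0,\psi)$. The second is the definition of $\hat G$ and $\hat F$.

{\bf Step 2.} Suppose that $\hat\rho^b(y,p,\Phi,\Psi)\in L^l(Q)$ with $3<b\le4$ and $2\le l\le r$, and let $3\le b'<b$. Since $\hat\rho'/\hat\rho=\kappa(T-t)^{-2}$, the four functions multiplied by $\hat\rho^{b'}$ solve parabolic equations with right sides in $L^l(Q)$. The two backward equations have zero terminal values. Indeed, the error caused by a cutoff near $t=T$ tends to zero in $L^l(Q)$, because $b'<b$.

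Hence $\hat\rho^{b'}(y,p,\Phi,\Psi)\in W_l^{2,1}(Q)\subset L^{l'}(Q)$, where $1/l'=\max\{1/l-1/(n+2),1/r\}$. After finitely many repetitions we reach $l=r$ and $b'=3$. All bounds are linear in the data, so the map for (\ref{lin}) is constructed.

{\bf Step 3.} The system (\ref{adj}), (\ref{opt}) is (\ref{lin}) with $g_0=N_0$ and $g_k=N_k+\nu_k\xi_*y_{k,d}$, where
$$N_0=\cL y-y_t+\nabla\cdot\A(y,\nabla y)-f(y,\nabla y),\qquad N_k=(\cL^*-L_y^*)p_k.$$
By Taylor's formula, each $N_j$ is a finite sum of products $\Gamma(y,\nabla y)D_1D_2$ with $\Gamma\in C^1$. Here $D_i$ is a spatial derivative of order at most $i$ of a component of $U=(y,p_1,p_2)$. Since $\hat\rho^3D_1\in L^\infty(Q)$ and $\hat\rho^3D_2\in L^r(Q)$, on the unit ball of $X^3$ we have
$$|N_j(U)-N_j(U')|_Y\le C\big(|U|_{X^3}+|U'|_{X^3}\big)|U-U'|_{X^3}.$$
For small $\delta$, the contraction principle in a ball of radius $C\delta$ finishes the proof.\qedbox

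\begin{remark}\label{uniq}
For a given leader control and given data, $(\ref{adj})$, $(\ref{opt})$ has at most one solution in a small ball of $\cW^3$. Indeed, the difference $U$ of two solutions solves $(\ref{lin})$ with $u=0$, $y_0=0$, and with $|g_j|_{L^r(Q)}$ at most a small multiple of $|U|_{\cW^3}$. Split $p_k=\nu_kp+\pi_k$ as above. Lemma $\ref{fb}$ for the pair $(p,y)$ and the iteration of Step 2, without weights, give $|U|_{\cW^3}\le C\sum_j|g_j|_{L^r(Q)}$. Hence $U=0$.
\end{remark}

\section{Estimates for deviations in the subcritical case}

We now bound the last integral in (\ref{id}). The constants do not depend on the size of $y$ in $L^\infty(Q)$.

\begin{proposition}\label{stab}
Assume $(\ref{growth})$ and one of the conditions {\rm(a)}, {\rm(b)} of Theorem $\ref{th1}$. There are $\delta_1,\e_0,C>0$ with the following property. Let $(\bar v_1,\bar v_2,\bar y)$ be a regular triple with $|\bar y|+|\nabla\bar y|\le\delta_1$ in $Q$, and let $(\bar v_1+w,\bar v_2,y)$ be admissible. Then
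$$\int_Q(|\bR|+|R_0|)\le\begin{cases}C\|w\|^2&\mbox{in case {\rm(a)}, if }\|w\|\le\e_0,\\ C(\|w\|^2+\|z\|^2)&\mbox{in case {\rm(b)}.}\end{cases}$$
\end{proposition}

\pf There are three steps.

{\bf Step 1.} Put $\mathbf B=\A(y,\nabla y)-\A(\bar y,\nabla\bar y)$. Although $\A$ need not be monotone, we claim that
\begin{equation}\label{coer}
\mathbf B\cdot\nabla z\ge c\big(|\nabla z|^2+|\bR|\big)-Cz^2.
\end{equation}
Fix $\eta\in(0,1)$ such that $\A_\zeta\ge\frac{\rho_0}2I$, as a quadratic form, for $|(s,\zeta)|\le2\eta$. Let $\delta_1\le\eta$. Where $|Z|\le\eta$, we have $\mathbf B\cdot\nabla z\ge\frac{\rho_0}2|\nabla z|^2-C|z||\nabla z|$ and $|\bR|\le C|Z|^2$, which gives (\ref{coer}).

Where $|Z|>\eta$, we have $1+|Z|\le C|Z|^2$. Put $D=\A(y,\nabla y)\cdot\nabla y$, so that $D\ge0$ and $D\ge\frac{\rho_0}2|\nabla z|^2-\rho_0\delta_1^2$. By (\ref{growth}), if $\Lambda\delta_1\le1/2$,
$$\mathbf B\cdot\nabla z\ge D-\delta_1\Lambda(1+D)-C\delta_1|\nabla z|\ge\frac D4+\frac{\rho_0}8|\nabla z|^2-C\delta_1|Z|^2.$$
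Also $|\bR|\le\Lambda D+C|Z|^2$. So (\ref{coer}) holds once $\delta_1$ is small.

Treating $|Z|\le1$ and $|Z|>1$ separately, we also obtain from (\ref{growth})
\begin{equation}\label{fbound}
\begin{split}
&|f(y,\nabla y)-f(\bar y,\nabla\bar y)|\le C\big(|z|+|\nabla z|+|\nabla z|^q\big),\\
&|R_0|\le C\big(z^2+\min\{|\nabla z|^2,|\nabla z|^q\}\big).
\end{split}
\end{equation}
If the $a^{ij}$ are bounded, $\bR$ obeys the same bound as $R_0$.

Let $\phi$ be odd, nondecreasing, continuous and piecewise $C^1$, and let $\Phi(s)=\int_0^s\phi$. Since $z$ is bounded, $\phi(z)$ is a valid test function in the equation for $z$. Therefore
\begin{equation}\label{energy}
\begin{split}
\int_\Omega\Phi(z(t))&+c\int_{Q_t}\phi'(z)\big(|\nabla z|^2+|\bR|\big)\\
&\le C\int_{Q_t}\Big[\phi'(z)z^2+|\phi(z)|\big(|w|+|z|+|\nabla z|+|\nabla z|^q\big)\Big],
\end{split}
\end{equation}
with constants independent of $\phi$.

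{\bf Step 2.} Consider case (a). We may increase $q$ to $1+2/n_*$, where $n_*=\max\{n,2\}$.

If $n\ge3$, put $m=2n/(n-2)=2/(2-q)$, $\phi(z)=|z|^{m-2}z$ and $U=|z|^{m/2}$. Then
$$\phi(z)^2=|z|^{2m-2}=U^{2+4/n},\qquad|z||\nabla z|^q\le\e|\nabla z|^2+C_\e|z|^m.$$
If $n\le2$, put $\phi(z)=(e^{2K|z|}-1)\operatorname{sgn}z$ and $U=e^{K|z|}-1$. Since $|\phi|\le\phi'/(2K)$, a large $K$ lets the left side of (\ref{energy}) absorb the term $|\phi(z)||\nabla z|^2$. Moreover $\phi'(z)z^2+\phi(z)^2\le C(U^2+U^4)$.

In both cases $\Phi(z)\ge cU^2$ and $\phi'(z)|\nabla z|^2\ge c|\nabla U|^2$. So (\ref{energy}) and Young's inequality give
$$\int_\Omega U^2(t)+\int_{Q_t}|\nabla U|^2\le C\int_{Q_t}\big(w^2+U^2+U^{2+4/n_*}\big).$$
Let $E(t)=\sup_{\tau\le t}\int_\Omega U^2(\tau)+\int_{Q_t}|\nabla U|^2$. The Gronwall and Gagliardo--Nirenberg inequalities yield
$$E(t)\le C\big(\|w\|^2+E(t)^{1+2/n_*}\big).$$
The function $E$ is continuous, because $z\in L^\infty(Q)\cap C([0,T];L^2(\Omega))$, and $E(0)=0$. Hence $E(T)\le C\|w\|^2$ whenever $\|w\|\le\e_0$, for a fixed small $\e_0$.

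Now use (\ref{energy}) with $\phi(z)=z$. In every dimension $|z||\nabla z|^q\le\e|\nabla z|^2+C_\e(U^2+|\nabla U|^2)$. Gronwall's inequality therefore gives $\int_Q(|Z|^2+|\bR|)\le C\|w\|^2$. Together with (\ref{fbound}), this settles case (a).

{\bf Step 3.} Consider case (b). For $N\ge1$, put
$$S=\|w\|^2+\|z\|^2,\qquad M=\int_{\{|\nabla z|>N\}}|\nabla z|^q<\infty.$$
Only the constants written $C_N$ depend on $N$. For $k\ge1$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\int_{\{|\nabla z|\le N\}}|\nabla z|^2\le\int_{\{|z|<k\}}|\nabla z|^2+N^2S.
\end{equation}
Take for $\phi$ in (\ref{energy}) the truncation at the levels $\pm k$. Use $|\phi(z)|\le k$ in the gradient terms on $\{|\nabla z|>N\}$, and $|\phi(z)|\le|z|$ in all other terms. By (\ref{cheb}) and Young's inequality,
\begin{equation}\label{trunc}
\int_{\{|z|<k\}}|\nabla z|^2\le C_NS+CkM.
\end{equation}
For $\lambda\ge1$, the choice $k=\lambda^{2/3}$ leads to
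$$|\{|\nabla z|>\lambda\}|\le\lambda^{-2}(C_NS+CkM)+k^{-2}S\le(C_NS+CM)\lambda^{-4/3}.$$
As $q<4/3$, integration in $\lambda$ gives $M\le CN^{q-4/3}(C_NS+M)$. We fix $N$ large and get $M\le CS$. By (\ref{cheb}) and (\ref{trunc}) with $k=1$, the integral of $\min\{|\nabla z|^2,|\nabla z|^q\}$ is at most $CS$. The bounds on $R_0$ and $\bR$ in Step 1 complete the proof.\qedbox

\section{Concentrated deviations in the supercritical case}

The assumptions of Theorem \ref{th2} are in force in this section. Constants may depend on the given triple and on $P_0$, but not on the parameters $\e$, $\lambda$ and $m$ below. Put
$$\beta=\frac{2-q}{q-1},\qquad q'=\frac q{q-1}=\beta+2,\qquad\ell(\sigma)=\int_\sigma^1s^{-1-\beta}ds.$$
Then $0\le2\beta<n-2$, and $q>4/3$ means $\beta<2$. For $0<\sigma\le1/2$ and $0<\theta\le1$,
\begin{equation}\label{ell}
c\sigma^{-\beta}\le\ell(\sigma)\le\sigma^{-\beta}\log\frac1\sigma,\qquad\ell(\theta\sigma)\le C\theta^{-\beta}\log\frac e\theta\ \ell(\sigma).
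\end{equation}

We use the distance $|P-P'|=\max\{|x-x'|,|t-t'|^{1/2}\}$, and write $\cC_\sigma$ for the open ball of radius $\sigma$ about $P_0$. Fix $\varrho\in(0,1/10)$ and $p_*>0$ such that $\overline{\cC_{5\varrho}}\subset Q$ and
$$\xi_1>0,\qquad\bar y>s_0,\qquad p_1\ge p_*\qquad\mbox{in }\overline{\cC_{5\varrho}}.$$
If $x_0\notin\supp\xi_*$, we also require $\xi_*=0$ there.

Choose $0\le\Theta\in C_0^\infty(B_1(0)\times(0,1))$ with integral $1$. For $0<\e<\varrho/2$, define
$$G_\e(x,t)=K\ell(\e)\e^{-2}\Theta\Big(\frac{x-x_0}\e,\frac{t-t_0}{\e^2}\Big),$$
where $K$ will be fixed in Lemma \ref{aver}. This function is supported in $\cC_\e$, and
\begin{equation}\label{cheap}
\|G_\e\|^2=CK^2\ell(\e)^2\e^{n-2}\to0\qquad\mbox{as }\e\to0.
\end{equation}
For $\lambda\in[0,1]$, consider
\begin{equation}\label{z}
z_t-\Delta z=F+\lambda G_\e\ \mbox{ in }Q,\qquad z|_\Sigma=0,\qquad z(\cdot,0)=0,
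\end{equation}
where $F=H(\bar y+z,\nabla\bar y+\nabla z)-H(\bar y,\nabla\bar y)$.

The nonlinearity is H\"older continuous in $(x,t)$, is $C^1$ in $Z=(z,\nabla z)$, vanishes at $Z=0$, and is bounded by $C(1+|\nabla z|^2)$. Under these conditions (\ref{z}) has a unique classical solution, whose Schauder norm is bounded uniformly in $\lambda$ for fixed $\e$ (\cite[Chapter V, Theorem 6.1]{La}). By compactness and uniqueness, $Z$ depends continuously on $\lambda$ in $C(\overline Q)$. The maximum principle gives $z\ge0$, and $z=0$ for $t\le t_0$. The triple $(\bar v_1+\lambda G_\e/\xi_1,\bar v_2,\bar y+z)$ is regular.

In the notation of Section 2 we have $\bR=0$. We write $R=-R_0$, so that $|F-R|\le C|Z|$. Fix $\gamma\in(1,\frac{n+2}{n+1})$ and $s_2=|s_1|+\max|\bar y|$. From (\ref{H}), $z\ge0$ and Taylor's formula for $|Z|\le1$, we obtain
\begin{align}
&|F|\le C(1+|\nabla z|^q),\qquad|R|\le C|Z|^2&&\mbox{in }Q,\label{upper}\\
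&F\ge c|\nabla z|^q\,\mathbb I_{\{z>s_2\}}-C,\qquad R\ge-C|Z|^\gamma&&\mbox{in }\cC_{5\varrho}.\label{lower}
\end{align}

We measure the effect of the pulse by
$$M(\lambda)=\int_Q(|R|+\lambda G_\e).$$
This is a continuous function with $M(0)=0$, and
\begin{equation}\label{L1}
\sup_t|z(t)|_{L^1(\Omega)}+|Z|_{L^\gamma(Q)}\le CM(\lambda),
\end{equation}
with $C$ independent of $K$. To see this, recall that for $t\le T$ the Dirichlet heat semigroup and its gradient map $L^1(\Omega)$ to $L^l(\Omega)$ with norm at most $Ct^{-\frac12-\frac n2(1-\frac1l)}$. Duhamel's formula with $l=1$, integrated against $e^{-Nt}$ for a large $N$, gives $|Z|_{L^1(Q)}\le CM$. So the right side of (\ref{z}) has norm at most $CM$ in $L^1(Q)$. This bounds the first term in (\ref{L1}), and Duhamel's formula with $l=\gamma$ bounds the second.

The first lemma shows that a large local average forces a large value of $M$.

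\begin{lemma}\label{aver}
There is $C_1$, independent of $K$, such that for $(x,t)\in\cC_{3\varrho}$ and $0<\sigma\le\varrho$,
\begin{equation}\label{avineq}
\sigma^{-n}\int_{B_\sigma(x)}z(\cdot,t)\le C_1\big(\ell(\sigma)+M(\lambda)\big).
\end{equation}
Moreover, if $K=2^{1+n/2}C_1$, then $M(1)\ge1$.
\end{lemma}

\pf Choose $\chi\in C_0^\infty(B_2(0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_1(0)$, and an integer $N\ge q'$. For $t\le\tau\le t':=t+\varrho^2-\sigma^2$, put
$$s=(\sigma^2+\tau-t)^{1/2},\qquad\phi(x',\tau)=s^{-n}\chi^N\Big(\frac{x'-x}s\Big).$$
The support of $\phi$ lies in $\cC_{5\varrho}$. A computation gives $\phi_\tau+\Delta\phi=\nabla\cdot\mathbf b$, where $\mathbf b=\nabla\phi-\frac{x'-x}{2s^2}\phi$, and
$$\int_\Omega|\nabla\cdot\mathbf b|\le Cs^{-2},\qquad\int_{\{\phi>0\}}|\mathbf b|^{q'}\phi^{1-q'}\le Cs^{-q'}.$$
Write $z=\min\{z,s_2\}+(z-s_2)_+$ in $\int_\Omega z\nabla\cdot\mathbf b$, and integrate by parts in the second summand only. By (\ref{lower}) and Young's inequality,
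\begin{align*}
\frac d{d\tau}\int_\Omega z\phi&\ge\lambda\int_\Omega G_\e\phi+\int_{\{z>s_2\}}\big(c|\nabla z|^q\phi-|\nabla z||\mathbf b|\big)-Cs^{-2}\\
&\ge\lambda\int_\Omega G_\e\phi-Cs^{-2-\beta}.
\end{align*}
We integrate over $(t,t')$, using $d\tau=2s\,ds$, and apply (\ref{L1}) at the time $t'$, where $s=\varrho$. The result is
$$\int_\Omega(z\phi)(\cdot,t)+\lambda\int_t^{t'}\!\!\int_\Omega G_\e\phi\le C_1\big(\ell(\sigma)+M(\lambda)\big).$$
This contains (\ref{avineq}).

Now take $(x,t)=P_0$, $\sigma=\e$ and $\lambda=1$. On $\supp G_\e$ we have $\phi\ge(\sqrt2\e)^{-n}$, so the left side is at least $2^{-n/2}K\ell(\e)=2C_1\ell(\e)$. Hence $M(1)\ge\ell(\e)\ge1$.\qedbox

We keep this value of $K$. Integral bounds do not exclude a thin spike travelling far from $P_0$, where $p_1$ might be negative. The next lemma does.

\begin{lemma}\label{point}
If $M(\lambda)\le1$, then
\begin{equation}\label{ptineq}
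z(P)\le C\,\ell\Big(\frac12\min\{\varrho,|P-P_0|\}\Big)\qquad\mbox{for all }P\in Q\setminus\{P_0\}.
\end{equation}
\end{lemma}

\pf {\bf Step 1.} Put $d(P)=\min\{|P-P_0|-\e,\ 3\varrho-|P-P_0|\}$ and $D=\{d>0\}$. The function $d$ is $1$-Lipschitz, and $G_\e=0$ in $D$. We claim that
\begin{equation}\label{claim}
z\le B\ell(d)\quad\mbox{in }D
\end{equation}
for a large constant $B$.

Suppose not. Since $\ell(d)\to\infty$ at $\partial D$, the function $z-B\ell(d)$ has a positive maximum at some $P_*=(x_*,t_*)\in D$. Set
$$d_*=d(P_*),\qquad z_*=z(P_*)>B\ell(d_*),\qquad\theta=B^{-1/(1+\beta)}\le\tfrac12,\qquad\sigma=\theta d_*.$$
The cylinder $S=B_\sigma(x_*)\times(t_*-\sigma^2,t_*]$ lies in $D$, and $\sigma<\varrho$. Because $B\theta=\theta^{-\beta}$, maximality gives
\begin{equation}\label{top}
z\le z_*+B\big(\ell(d_*-\sigma)-\ell(d_*)\big)\le z_*+2^{1+\beta}\sigma^{-\beta}\qquad\mbox{in }S.
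\end{equation}

Comparing $|\zeta|$ with $\sigma^{-1-\beta}$, one sees that $|\zeta|^q\le\sigma^\beta|\zeta|^2+\sigma^{-2-\beta}$. Hence, by (\ref{upper}),
$$z_t-\Delta z\le C_2\big(\sigma^\beta|\nabla z|^2+\sigma^{-2-\beta}\big)\qquad\mbox{in }S.$$
It follows that
$$V=\exp\big(C_2\sigma^\beta(z-z_*)-C_2^2\sigma^{-2}(t-t_*)\big)$$
satisfies $V_t-\Delta V\le0$ in $S$. Also $V(P_*)=1$, and $V\le C$ by (\ref{top}). Here and in the rest of this step, the constants do not depend on $B$.

The mean value inequality for nonnegative subsolutions of the heat equation \cite[Chapter VI]{Li} gives $1=V(P_*)\le C|S|^{-1}\int_SV$. Thus $V\ge c$ on a subset of $S$ of measure at least $c|S|$. On that subset $z\ge z_*-C\sigma^{-\beta}$. Since $z\ge0$, we may apply (\ref{avineq}) on each time slice to obtain
$$c\,(z_*-C\sigma^{-\beta})\le|S|^{-1}\int_Sz\le C(\ell(\sigma)+1).$$
By (\ref{ell}), this implies
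$$B\ell(d_*)<z_*\le C\ell(\theta d_*)\le CB^{\beta/(1+\beta)}\log(eB)\,\ell(d_*).$$
This is false for large $B$, which proves (\ref{claim}).

{\bf Step 2.} If $2\e\le|P-P_0|\le\varrho$, then $d(P)\ge|P-P_0|/2$, and (\ref{ptineq}) follows from (\ref{claim}). In particular $z\le C$ on $\partial\cC_\varrho$.

By (\ref{upper}), $F\le C$ wherever $\nabla z=0$. The maximum principle for $z-Ct$ in $Q\setminus\overline{\cC_\varrho}$ therefore gives $z\le C$ in that set. In the same way,
$$z\le CT+\int_0^T\max_xG_\e(x,t)\,dt\le C\ell(\e)\qquad\mbox{in }Q.$$
This proves (\ref{ptineq}) for $|P-P_0|<2\e$ as well.\qedbox

\begin{proposition}\label{pulse}
For every $m\in(0,1)$ and $\e\in(0,\varrho/2)$, there is $\lambda\in(0,1)$ such that the solution of $(\ref{z})$ satisfies
$$\int_Qp_1R\ge p_*m-Cm^\gamma-C\|G_\e\|,\qquad\int_Q\xi_*z^2\le m\,\eta(m).$$
Here $\eta$ does not depend on $\e$, and $\eta(m)\to0$ as $m\to0$.
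\end{proposition}

\pf By Lemma \ref{aver} and continuity, we can choose $\lambda$ with $M(\lambda)=m$. Lemma \ref{point} gives $z\le C$ outside $\cC_\varrho$. Hence, by (\ref{L1}),
\begin{equation}\label{out}
\int_{Q\setminus\cC_\varrho}z^2\le C\int_Qz^\gamma\le Cm^\gamma.
\end{equation}
Outside $\cC_\varrho$ we also have $|z_t-\Delta z|\le C(z+|\nabla z|+|\nabla z|^2)$. Let $\chi\in C^\infty(\overline Q)$ vanish in $\cC_\varrho$ and equal $1$ outside $\cC_{2\varrho}$. Test (\ref{z}) with $\chi^2(e^{Nz}-1)$, where $N$ is large enough to absorb the quadratic term. As $z$ is bounded on $\supp\chi$, this gives $\int_Q\chi^2|\nabla z|^2\le C\int_{Q\setminus\cC_\varrho}z^2$. By (\ref{upper}), (\ref{lower}), (\ref{L1}) and (\ref{out}),
$$\int_{Q\setminus\cC_{2\varrho}}|R|+\int_{\cC_{2\varrho}}R_-\le Cm^\gamma.$$
Since $M(\lambda)=m$, it follows that $\int_{\cC_{2\varrho}}R_+\ge m-Cm^\gamma-C\|G_\e\|$. The first assertion follows, because $p_1$ is bounded and $p_1\ge p_*$ in $\cC_{2\varrho}$.

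If $x_0\notin\supp\xi_*$, the second assertion follows from (\ref{out}). Otherwise $\beta<2$. For $0<\tau<\varrho^2$, we split $Q$ at $|t-t_0|=\tau$ and use (\ref{ptineq}) and (\ref{L1}):
$$\int_Qz^2\le Cm\int_0^\tau\ell\big(\sqrt t/2\big)\,dt+C_\tau m^\gamma.$$
By (\ref{ell}), the integral on the right is finite and tends to zero with $\tau$. Divide by $m$, and let first $m\to0$ and then $\tau\to0$.\qedbox

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th1}}

Take $(\bar u,\bar y,p_1,p_2)$ from Proposition \ref{control} and put $\bar v_k=\xi_kp_k/\mu_k$. The triple $(\bar v_1,\bar v_2,\bar y)$ is regular and $\bar y(\cdot,T)=0$. The functions $\bar y$, $p_k$ and their gradients are bounded by $C\delta$, so Proposition \ref{stab} applies for small $\delta_0$. By symmetry it suffices to prove (\ref{quad}) for $k=1$.

For an admissible triple $(\bar v_1+w,\bar v_2,y)$, Proposition \ref{expand} gives
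$$J_1(\bar v_1+w,y)-J_1(\bar v_1,\bar y)\ge\frac{\mu_1}2\|w\|^2+\frac{\nu_1}2\int_Q\xi_*z^2-C\delta\int_Q(|\bR|+|R_0|).$$
After decreasing $\delta_0$, Proposition \ref{stab} yields (\ref{quad}) in case (b), and in case (a) when $\|w\|\le\e_0$. If $\|w\|>\e_0$, we use instead
$$J_1(\bar v_1+w,y)\ge\frac{\mu_1}2(\|w\|-C\delta)^2,\qquad J_1(\bar v_1,\bar y)\le C\delta^2.$$
Since $\e_0$ does not depend on $\delta$, these bounds give (\ref{quad}) for small $\delta_0$.\qedbox

\subsection{Proof of Theorem \ref{th2}}

Take $\lambda$ and $z$ from Proposition \ref{pulse}, and put $w=\lambda G_\e/\xi_1\in C_0^\infty(\omega_1\times(0,T))$. Then $\|w\|\le C\|G_\e\|$. Since $\bR=0$ and $R_0=-R$, the identity (\ref{id}) gives
$$J_1(\bar v_1+w,\bar y+z)-J_1(\bar v_1,\bar y)\le-p_*m+Cm^\gamma+\frac{\nu_1}2m\,\eta(m)+C\big(\|G_\e\|+\|G_\e\|^2\big).$$
Fix $m$ so small that the first three terms add up to at most $-p_*m/2$. Then let $\e\to0$ along a sequence. By (\ref{cheap}), the theorem holds with $c_0=p_*m/4$.\qedbox

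\subsection{Proof of Theorem \ref{th3}}

Suppose that $(\bar v_1,\bar v_2,\bar y)$ is an unrestricted Nash equilibrium for some $u$. By continuity, there is $\tau\in(0,T)$ such that $|\bar y|<1$ in $\overline\Omega\times[0,\tau]$.

The function $H=-f$ satisfies (\ref{H}) with $s_0=-1$ and $s_1=2$. Since $f(-s,-\zeta)=-f(s,\zeta)$, changing the signs of all controls, states and data gives an equilibrium for the reflected data, with adjoint states $-p_k$. Applying Theorem \ref{th2} to both equilibria, we find that for $k=1,2$ and $0<t<\tau$,
\begin{equation}\label{zero}
p_k(x,t)=0\quad\mbox{whenever }\xi_k(x)>0\mbox{ and either }x\notin\supp\xi_*\mbox{ or }q>4/3.
\end{equation}
In $\Omega\times(0,\tau)$ the derivatives of $f$ vanish along $\bar y$, and (\ref{adj}) becomes
\begin{equation}\label{heat}
-p_{k,t}-\Delta p_k=\nu_k\xi_*(y_{k,d}-\bar y).
\end{equation}

In case (b), (\ref{zero}) and (\ref{heat}) give $\xi_*\bar y=0$ in $\{\xi_1>0\}\times(0,\tau)$. Letting $t\to0$, we get $\xi_1\xi_*y_0\equiv0$, which is excluded.

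In case (a), let $\mathcal O$ be the common component. By (\ref{heat}), $p_1$ and $p_2$ are analytic in $x$ in $\mathcal O\times(0,\tau)$. By (\ref{zero}), they vanish there. On the other hand, $\pi=p_1/\nu_1-p_2/\nu_2$ solves
$$L_{\bar y}^*\pi=\xi_*(y_{1,d}-y_{2,d})\ge0\ \mbox{ in }Q,\qquad\pi|_\Sigma=0,\qquad\pi(\cdot,T)=0.$$
The weak maximum principle gives $\pi\ge0$, and $\pi$ is not identically zero. So $\pi(x_1,t_1)>0$ at some point of $Q$. By the weak Harnack inequality for divergence form operators with bounded coefficients \cite[Chapter VI]{Li}, a nonnegative supersolution of this backward equation that is positive at $(x_1,t_1)$ is positive throughout $\Omega\times(0,t_1)$. This contradicts $\pi=0$ in $\mathcal O\times(0,\tau)$.\qedbox

\end{document}
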